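\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}
\DeclareMathOperator{\re}{Re}

\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Fuss--Catalan Norm Limit for Fixed Powers and Products of Random Matrices with i.i.d.\ Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

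\begin{document}
\maketitle

\begin{abstract}
Let \(X_n=n^{-1/2}(w_{ij})_{i,j\le n}\), where the \(w_{ij}\) come from one
infinite array of i.i.d.\ real or complex random variables with mean zero,
variance \(\sigma^2\), and finite fourth moment.  A theorem of Xiang, Chen,
and Zhang states that, for each fixed \(k\),
\[
  \|X_n^k\|\to\sigma^k\gamma_k\quad\text{almost surely},
  \qquad
  \gamma_k^2=(k+1)\Bigl(1+\frac1k\Bigr)^k,
\]
and that a product of \(k\) factors drawn from a fixed finite pool of
independent copies of \(X_n\) has the same limit.  We give a short,
self-contained proof of both statements under the same hypotheses.

The upper bound involves no counting.  After truncation, we let the matrix act
on vector-valued functions of its own entries.  On functions of low degree it
is close to \(A+B^*\), where \(A\) and \(B\) are almost isometries with almost
orthogonal ranges.  Up to small errors, the quadratic form
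\(\|f\|^2+k\|B^*f\|^2\) is at most \((k+1)\|f\|^2\), and each application of
the matrix multiplies it by at most \(1+1/k\).  These are the two factors of
\(\gamma_k^2\).
\end{abstract}

\section{Introduction}

A square random matrix with independent entries is far from normal, and the
norms of its powers are much smaller than the powers of its norm.  For
centered i.i.d.\ entries of variance one and finite fourth moment, the norm of
the normalized matrix tends to \(2\) \cite{yin-bai-krishnaiah}, while Bai and
Yin \cite{bai-yin} showed that the norm of its \(k\)-th power is asymptotically
at most \(k+1\).  Xiang, Chen, and Zhang \cite{xcz} identified the exact limit,
which has order \(\sqrt k\), through a detailed enumeration of the words in a
trace expansion.  The aim of this paper is to replace that enumeration by a few
applications of the Cauchy--Schwarz inequality.

Throughout, \((w_{ij})_{i,j\ge1}\) is an infinite array of i.i.d.\ real or
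complex random variables with
\begin{equation}
\label{eq:model}
  \E w_{11}=0,\qquad \E|w_{11}|^2=\sigma^2,\qquad \E|w_{11}|^4<\infty .
\end{equation}
We write \(W_n\) for its upper-left \(n\times n\) corner and put
\(X_n=n^{-1/2}W_n\).  The norm of a matrix is its operator norm.  In the
complex case nothing is assumed about \(\E w_{11}^2\).  The number \(k\) of
factors does not depend on \(n\).

\subsection{Fuss--Catalan numbers and the circular element}

The Fuss--Catalan numbers \(F_{k,m}=\frac1{km+1}\binom{(k+1)m}{m}\) satisfy
\(F_{k,m}^{1/m}\to\gamma_k^2\) as \(m\to\infty\), where
\begin{equation}
\label{eq:gamma}
  \gamma_k^2:=\frac{(k+1)^{k+1}}{k^k}=(k+1)\Bigl(1+\frac1k\Bigr)^k .
\end{equation}
They are the moments of \(c^kc^{*k}\) for a circular element \(c\), so that
\(\|c^k\|=\gamma_k\) \cite{oravecz,larsen,kemp-speicher}.  In Voiculescu's Fock
space model \cite{vdn}, one has \(c=A+B^*\) for two isometries \(A,B\) with
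orthogonal ranges:
\begin{equation}
\label{eq:exact}
  A^*A=B^*B=I,\qquad B^*A=0 .
\end{equation}
These facts are not used below, but they explain the plan.  We construct an
approximate version of \eqref{eq:exact} from the random matrix itself, and we
derive \eqref{eq:gamma} directly from these relations.

\subsection{The Main Results}

The following statements are the main results of \cite{xcz}.  Our contribution
is their proof.

\begin{theorem}[Powers]
\label{thm:main}
Assume \eqref{eq:model}.  For each fixed \(k\ge1\),
\[
  \lim_{n\to\infty}\|X_n^k\|=\sigma^k\gamma_k\qquad\text{a.s.}
\]
\end{theorem}

\begin{theorem}[Products sampled with replacement]
\label{thm:products}
Assume \eqref{eq:model}, fix \(k,N\ge1\), and let \((X_{a,n})_{n\ge1}\),
\(1\le a\le N\), be independent copies of the sequence \((X_n)_{n\ge1}\).  For
any deterministic or random labels \(I_1,\ldots,I_k\in\{1,\ldots,N\}\),
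\[
  \lim_{n\to\infty}\|X_{I_1,n}\cdots X_{I_k,n}\|=\sigma^k\gamma_k
  \qquad\text{a.s.}
\]
\end{theorem}

\begin{corollary}[Independent products and Gaussian powers]
\label{cor:special}
Fix \(k\ge1\).  Under \eqref{eq:model}, the product of \(k\) independent copies
satisfies \(\|X_{1,n}\cdots X_{k,n}\|\to\sigma^k\gamma_k\) a.s.  If the entries
are standard complex Gaussian, then \(\|X_n^k\|\to\gamma_k\) a.s.
\end{corollary}

\subsection{Motivation and Related Work}

The proof in \cite{xcz} expands \(\E\Tr((X_n^kX_n^{*k})^m)\) into closed words
and bounds the number of word classes of each defect.  This requires pair
skeletons, a decomposition of one-face graphs into cores and trees, and
coefficient estimates for marked forests.  That proof also quotes the Bai--Yin
enumeration for its truncation step and, for the lower bound on powers, an
almost sure form of the limit law of \cite{agt}.  We keep its outer framework of
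truncation, a high moment, and Markov's inequality, but need none of these
ingredients.  Beyond elementary facts, the only result we quote is the bounded
differences inequality.

The problem can also be approached through general theorems on strong
convergence and universality, such as those of Haagerup and Thorbj{\o}rnsen
\cite{ht}, Anderson \cite{anderson}, and Brailovskaya and van Handel
\cite{bvh}.  Such an approach rests on the substantial proofs of those theorems
and on a separate computation of \(\|c^k\|\).  The argument below uses no
linearization, no resolvents, and no comparison with a Gaussian or free model.

The closest work in method is that of Bandeira, Kunisky, Nizi\'c-Nikolac,
Pesenti, and Wang \cite{bknpw}.  They prove matrix concentration inequalities
by replacing a random matrix with a deterministic operator, built from creation
and annihilation operators, that encodes its expected traces.
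Section~\ref{sec:expansion} follows the same principle.  We implement it with
the Hoeffding--Efron--Stein decomposition \cite{efron-stein} and a version of
the quantum decomposition of a random variable \cite{hora-obata}.  Shlyakhtenko
\cite{shlyakhtenko} showed that matrices of \(q\)-creation operators,
\(-1<q<1\), satisfy \eqref{eq:exact} asymptotically, and deduced strong
convergence.  Lemma~\ref{lem:orthogonality} is an analogue of these asymptotic
relations for independent scalar entries in low degree.  For circular elements
themselves, Kemp and Miyagawa \cite{kemp-miyagawa} obtained the order
\(\sqrt k\) by a Fock space argument, with a non-optimal constant.

The sharp constant here comes from the weighted norm of
Proposition~\ref{prop:weighted}.  Controlling powers of an operator by changing
the Hilbert norm is a classical device (see \cite{rota}), but we have not seen
this particular inequality elsewhere.  The remaining steps are standard.  The
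sparsity of the large entries is familiar from heavy-tailed matrices
\cite{abp}.  The recursion in the lower bound is the usual first-return
decomposition, also used in \cite{xcz}.  The combination of rank perturbations
with bounded differences appears, for example, in \cite{guntuboyina-leeb}.

\subsection{Proof Roadmap and Paper Structure}

Powers and products are treated together.  A reader interested only in powers
may take \(N=1\) and ignore the labels \(a,b\).
Section~\ref{sec:framework} reduces the upper bound to a high-moment estimate,
which is proved in Section~\ref{sec:moment}.  Section~\ref{sec:lower} obtains
the lower bound from the same operators.  Section~\ref{sec:assembly} combines
the two bounds, and Section~\ref{sec:conclusion} contains some remarks.  The
truncation lemma is proved in Appendix~\ref{app:truncation}.

\section{The Proof Framework of Theorems~\ref{thm:main} and~\ref{thm:products}}
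\label{sec:framework}

Fix \(k,N\ge1\) and deterministic labels \(a_1,\ldots,a_k\in\{1,\ldots,N\}\),
and put
\[
  Y_n=X_{a_1,n}\cdots X_{a_k,n}.
\]
All matrices vanish when \(\sigma=0\), so by scaling we may assume
\(\sigma=1\).  Our goal is to show that \(\|Y_n\|\to\gamma_k\) almost surely.

\subsection{Reduction to a High Moment Estimate}

\begin{theorem}[High-moment estimate for bounded entries]
\label{thm:moment}
Let \(X_a=n^{-1/2}(w_{aij})_{i,j\le n}\), \(1\le a\le N\), where the \(Nn^2\)
complex random variables \(w_{aij}\) are independent and satisfy
\begin{equation}
\label{eq:bounded}
  \E w_{aij}=0,\qquad \E|w_{aij}|^2=1,\qquad |w_{aij}|\le\eps\sqrt n .
\end{equation}
Put \(Y=X_{a_1}\cdots X_{a_k}\).  For every integer \(m\ge1\) with
\(4km\eps\le1\),
\[
  \E\Tr\bigl((YY^*)^m\bigr)\le n\,(\gamma_k^2+Cm\eps)^m ,
\]
where \(C\) depends only on \(k\) and \(N\).
\end{theorem}

\subsection{Truncation}

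\begin{lemma}[Truncation]
\label{lem:truncation}
Assume \eqref{eq:model} with \(\sigma=1\).  Let \(\beta_n\) and \(\sigma_n^2\)
be the mean and the variance of \(w_{11}\one_{\{|w_{11}|\le n^{1/3}\}}\).  Then
\(\sigma_n\to1\), and for all large \(n\) the variables
\[
  \wt w_{ij}=\sigma_n^{-1}\bigl(w_{ij}\one_{\{|w_{ij}|\le n^{1/3}\}}-\beta_n\bigr)
\]
satisfy \eqref{eq:bounded} with \(\eps=2n^{-1/6}\).  Moreover, the matrices
\(\wt X_n=n^{-1/2}(\wt w_{ij})_{i,j\le n}\) satisfy
\[
  \|X_n-\sigma_n\wt X_n\|\to0\qquad\text{a.s.}
\]
\end{lemma}

We apply the lemma to each of the \(N\) arrays and write
\(\wt Y_n=\wt X_{a_1,n}\cdots\wt X_{a_k,n}\).

\subsection{The Upper Bound}

Take \(m=\lceil(\log n)^2\rceil\), so that \(m\eps\to0\).  For
\(\theta>\gamma_k^2\), Markov's inequality and Theorem~\ref{thm:moment} yield
\[
  \Prob\bigl(\|\wt Y_n\|^2>\theta\bigr)
  \le n\Bigl(\frac{\gamma_k^2+o(1)}{\theta}\Bigr)^m .
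\]
The right side is summable in \(n\).  By the Borel--Cantelli lemma,
\begin{equation}
\label{eq:upper}
  \limsup_{n\to\infty}\|\wt Y_n\|\le\gamma_k\qquad\text{a.s.}
\end{equation}
The case \(k=1\) shows that each sequence \(\|\wt X_{a,n}\|\) is almost surely
bounded.  Lemma~\ref{lem:truncation} then gives
\(\|X_{a,n}-\wt X_{a,n}\|\to0\) almost surely.  Replacing the \(k\) factors one
at a time, we obtain
\begin{equation}
\label{eq:transfer}
  \|Y_n-\wt Y_n\|\to0\qquad\text{a.s.}
\end{equation}

\section{The Proof of Theorem~\ref{thm:moment}}
\label{sec:moment}

In this section \(n\) is fixed and the entries satisfy \eqref{eq:bounded}.
Since they have variance one, \(\eps\ge n^{-1/2}\ge n^{-1}\).

\subsection{The Operator Expansion}
\label{sec:expansion}

Call a triple \(e=(a,i,j)\) a \emph{site}, and realize the variables \(w_e\) as
the coordinates of a product probability space \(\Omega\).  Then
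\(L^2(\Omega)\) is a tensor product with one factor for each site, and
operators acting at different sites commute.  Let \(E_e\) be the operator that
integrates out \(w_e\), and put \(Q_e=I-E_e\).  These are commuting orthogonal
projections.  They also act coordinatewise on
\[
  \cH=L^2(\Omega;\mathbb C^n),\qquad
  \ip fg=\sum_{j=1}^n\E\bigl[\ol{f_j}\,g_j\bigr].
\]

The operator \(D=\sum_eQ_e\) splits \(\cH\) into orthogonal eigenspaces with
eigenvalues \(0,1,2,\ldots\), which we call \emph{degrees}.  The vectors of
degree zero are the constant vectors.  Let \(\cH_d\) be the sum of the
eigenspaces of degree at most \(d\).  Then
\begin{equation}
\label{eq:degree}
  \sum_{j}\sum_e\|Q_ef_j\|^2=\ip f{Df}\le d\,\|f\|^2,
  \qquad f\in\cH_d .
\end{equation}
A bounded random matrix \(U\) on \(\Omega\) acts on \(\cH\) by pointwise
multiplication.  Regarding the standard basis vectors \(\be_i\) as constant
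vectors, we have
\begin{equation}
\label{eq:trace}
  \E\Tr U=\sum_{i=1}^n\ip{\be_i}{U\be_i}.
\end{equation}

We write \(w_e\) also for the operator of multiplication by \(w_e\).  Centering
gives \(E_ew_eE_e=0\), and hence \(w_e=w_eE_e+E_ew_e+Q_ew_eQ_e\).  Applying
this identity to every entry, we get
\begin{equation}
\label{eq:split}
  X_a=A_a+B_a^*+R_a ,
\end{equation}
where \(A_a,B_a,R_a\) are the \(n\times n\) matrices of operators on
\(L^2(\Omega)\) given by
\[
  (A_a)_{ij}=\frac{w_{aij}E_{aij}}{\sqrt n},\qquad
  (B_a)_{ij}=\frac{\ol{w_{aji}}\,E_{aji}}{\sqrt n},\qquad
  (R_a)_{ij}=\frac{Q_{aij}w_{aij}Q_{aij}}{\sqrt n}.
\]

Let \(\cT=\{A_1,B_1,\ldots,A_N,B_N\}\), regarded as a set of \(2N\) distinct
symbols.  For \(T\in\cT\), the \(n^2\) entries of \(\sqrt n\,T\) act at
\(n^2\) different sites.  Since \(w_e\) has mean zero and variance one, an
entry \(t\) with site \(e\) satisfies
\begin{equation}
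\label{eq:entry}
  t=Q_etE_e,\qquad t^*t=E_e,\qquad\text{and hence}\qquad
  \|t\|\le1,\quad \|t^*h\|\le\|Q_eh\|
\end{equation}
for all \(h\in L^2(\Omega)\).  The first identity gives \(Dt=t(D+I)\).  Thus
\(T\) raises the degree by one, while \(T^*\) lowers it by one and annihilates
constant vectors.  The operators \(R_a\) and \(R_a^*\) commute with \(D\), so
they preserve the degree.

\subsection{Approximate Orthogonality}

Fix an integer \(d\ge1\) and put \(\delta=2d\eps\).  The next lemma is the
approximate form of \eqref{eq:exact}.

\begin{lemma}[Approximate orthogonality]
\label{lem:orthogonality}
For \(S,T\in\cT\) and \(1\le a\le N\), each of the operators
\[
  S^*T-\one_{\{S=T\}}I,\qquad R_a,\qquad R_a^*
\]
maps \(\cH_d\) into itself with norm at most \(\delta\).
\end{lemma}

\begin{proof}
These operators preserve the degree, so it suffices to test them on unit
vectors \(f,g\in\cH_d\).  By the Cauchy--Schwarz inequality and
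\eqref{eq:degree},
\[
  |\ip f{R_ag}|\le\eps\sum_{i,j}\|Q_{aij}f_i\|\,\|Q_{aij}g_j\|\le d\eps .
\]
This settles \(R_a\) and \(R_a^*\).

Let \(s_{ij}\) and \(t_{ij}\) be the entries of \(\sqrt n\,S\) and
\(\sqrt n\,T\).  Then
\[
  n\ip{Sf}{Tg}=\sum_{i,j,l}\ip{s_{ij}f_j}{t_{il}g_l}.
\]
If \(s_{ij}\) and \(t_{il}\) have different sites, then \(s_{ij}^*\) commutes
with \(t_{il}\), and the summand equals \(\ip{t_{il}^*f_j}{s_{ij}^*g_l}\).  By
\eqref{eq:entry} and \eqref{eq:degree}, the sum of these terms has modulus at
most
\[
  \Bigl(\sum_j\sum_{i,l}\|t_{il}^*f_j\|^2\Bigr)^{1/2}
  \Bigl(\sum_l\sum_{i,j}\|s_{ij}^*g_l\|^2\Bigr)^{1/2}\le d .
\]

It remains to consider the terms with equal sites.  If \(S=T\), these are the
terms with \(j=l\).  Writing \(e(i,j)\) for the site of \(t_{ij}\), their sum
is
\[
  \sum_{i,j}\ip{f_j}{E_{e(i,j)}g_j}
  =n\ip fg-\sum_{i,j}\ip{Q_{e(i,j)}f_j}{Q_{e(i,j)}g_j},
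\]
and the last sum has modulus at most \(d\), again by \eqref{eq:degree}.  If
\(S\ne T\), equal sites occur only when \(\{S,T\}=\{A_a,B_a\}\) for some \(a\)
and \(i=j=l\).  These terms contribute at most
\(\sum_j\|f_j\|\,\|g_j\|\le1\le d\).  In both cases,
\[
  \bigl|\ip{Sf}{Tg}-\one_{\{S=T\}}\ip fg\bigr|\le\frac{2d}n\le\delta .
  \qedhere
\]
\end{proof}

\begin{corollary}[Bessel inequality]
\label{cor:bessel}
For every \(u\in\cH_d\),
\[
  \sum_{T\in\cT}\|T^*u\|^2\le(1+2N\delta)\|u\|^2 .
\]
\end{corollary}

\begin{proof}
Let \(\Sigma\) denote the left side, and put \(v=\sum_TTT^*u\), so that
\(\Sigma=\ip uv\).  Each \(T^*u\) lies in \(\cH_d\), so
Lemma~\ref{lem:orthogonality} gives
\[
  \|v\|^2\le\Sigma+\delta\Bigl(\sum_T\|T^*u\|\Bigr)^2\le(1+2N\delta)\Sigma .
\]
Therefore \(\Sigma^2\le\|u\|^2\|v\|^2\le(1+2N\delta)\|u\|^2\,\Sigma\).
\end{proof}

\subsection{The Weighted Norm}

Assume now that \(\delta\le1\).  For the rest of this section, the constants
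implicit in \(O(\cdot)\) depend only on \(k\) and \(N\), and for vectors this
notation refers to the norm.  Define
\[
  \Phi(f)=\|f\|^2+k\sum_{b=1}^N\|B_b^*f\|^2,\qquad f\in\cH .
\]

\begin{proposition}[One-step estimate]
\label{prop:weighted}
For \(f\in\cH_d\) and \(1\le a\le N\),
\[
  \Phi(f)\le\bigl(k+1+O(\delta)\bigr)\|f\|^2,
  \qquad
  \Phi(X_af)\le\Bigl(1+\frac1k+O(\delta)\Bigr)\Phi(f).
\]
\end{proposition}

\begin{proof}
The first inequality follows from Corollary~\ref{cor:bessel}.  For the second,
assume \(\|f\|=1\) and put \(u=B_a^*f\in\cH_d\).  By
Lemma~\ref{lem:orthogonality} and Corollary~\ref{cor:bessel}, the operators
\(T\) and \(T^*\), \(T\in\cT\), have norm \(O(1)\) on \(\cH_d\).  Hence
\eqref{eq:split} and Lemma~\ref{lem:orthogonality} give
\[
  X_af=A_af+u+O(\delta),\qquad
  B_b^*X_af=B_b^*u+O(\delta),\qquad
  \|A_af\|^2=\|f\|^2+O(\delta).
\]
We use first the inequality \(2xy\le x^2/k+ky^2\) and then
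Corollary~\ref{cor:bessel}:
\begin{align*}
  \Phi(X_af)
  &=\|f\|^2+2\re\ip f{A_a^*u}+\|u\|^2+k\sum_b\|B_b^*u\|^2+O(\delta)\\
  &\le\Bigl(1+\frac1k\Bigr)\|f\|^2+\|u\|^2
     +k\Bigl(\|A_a^*u\|^2+\sum_b\|B_b^*u\|^2\Bigr)+O(\delta)\\
  &\le\Bigl(1+\frac1k\Bigr)\bigl(\|f\|^2+k\|u\|^2\bigr)+O(\delta).
\end{align*}
Since \(1\le\|f\|^2+k\|u\|^2\le\Phi(f)\), the claim follows.
\end{proof}

\subsection{Completing the Moment Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Take \(d=2km\), so that \(\delta=4km\eps\le1\).  By \eqref{eq:split}, each
\(X_a\) and each \(X_a^*\) raises the degree by at most one.  For
\(f\in\cH_{d-k}\) we may therefore apply Proposition~\ref{prop:weighted} to the
\(k\) factors of \(Y\) in turn:
\[
  \|Yf\|^2\le\Phi(Yf)
  \le\Bigl(1+\frac1k+O(\delta)\Bigr)^k\bigl(k+1+O(\delta)\bigr)\|f\|^2
  =\bigl(\gamma_k^2+O(\delta)\bigr)\|f\|^2 .
\]
The same bound holds for \(\|Y^*f\|^2\), because the matrices \(X_a^*\) also
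satisfy the hypotheses of the theorem and define the same spaces \(\cH_d\).  In
\((YY^*)^m\be_i\), each of the \(2m\) factors \(Y\) and \(Y^*\) acts on a
vector of \(\cH_{d-k}\).  Thus
\(\|(YY^*)^m\be_i\|\le(\gamma_k^2+O(\delta))^m\), and \eqref{eq:trace} finishes
the proof.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

We prove that
\begin{equation}
\label{eq:lower}
  \liminf_{n\to\infty}\|\wt Y_n\|\ge\gamma_k\qquad\text{a.s.}
\end{equation}
In this section we write \(X_a=\wt X_{a,n}\) and \(Y=\wt Y_n\).
Section~\ref{sec:moment} applies with \(\eps=2n^{-1/6}\), so \(\delta\to0\) for
every fixed \(d\).

Let \(U\) be a word in the letters \(X_a,X_a^*\).  Substitute \(A_a+B_a^*\) for
\(X_a\) and \(A_a^*+B_a\) for \(X_a^*\), and expand formally into monomials.
For \(T\in\cT\), read \(T^*\) as an opening bracket and \(T\) as a closing
bracket of type \(T\).  Call a monomial \emph{balanced} if it is a correctly
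nested sequence of brackets with matching types.  Let \(\mu(U)\) be the number
of balanced monomials in the expansion of \(U\).

\begin{lemma}[Fixed moments]
\label{lem:fixed}
For every fixed word \(U\), we have \(n^{-1}\E\Tr U\to\mu(U)\).
\end{lemma}

\begin{proof}
Let \(d\) be the length of \(U\), and expand \(\ip{\be_i}{U\be_i}\) by
\eqref{eq:split}.  All vectors that occur lie in \(\cH_d\), where the operators
\(T,T^*\) have bounded norm and \(R_a,R_a^*\) have norm \(o(1)\).  The terms
containing some \(R_a\) or \(R_a^*\) are therefore \(o(1)\).  By
\eqref{eq:trace}, it remains to show that, for each monomial \(M\) and
uniformly in \(i\), the number \(\ip{\be_i}{M\be_i}\) tends to \(1\) if \(M\)
is balanced and to \(0\) otherwise.

We use induction on the length, the empty monomial being trivial.  Suppose that
\(M\) contains an adjacent pair \(S^*T\), and apply
Lemma~\ref{lem:orthogonality}.  If \(S\ne T\), then \(M\) is not balanced and
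its value is \(o(1)\).  If \(S=T\), deleting the pair changes the value by
\(o(1)\) and does not affect whether the monomial is balanced.  A nonempty
monomial with no such pair begins with a closing bracket or ends with an
opening one.  It is not balanced, and its value is zero because
\(T^*\be_i=0\).
\end{proof}

Put \(\mu_m=\mu((YY^*)^m)\), so that \(\mu_0=1\).

\begin{lemma}[Growth of the moments]
\label{lem:growth}
If \(0<\theta<\gamma_k^2\), then \(\mu_m>\theta^m\) for some \(m\ge1\).
\end{lemma}

\begin{proof}
Write \(Z_j=X_{a_j}\), and for \(0\le j\le k\) let
\[
  V_j=(Z_j^*\cdots Z_1^*)\,Y\,(Z_k^*\cdots Z_{j+1}^*).
\]
Each \(V_j\) is a cyclic rotation of \(V_0=YY^*\).  By Lemma~\ref{lem:fixed}
and cyclicity of the trace, \(\mu(V_j^r)=\mu_r\) for all \(r\ge0\).  Since
\(V_jZ_j^*=Z_j^*V_{j-1}\), we have the identity of words
\[
  (YY^*)^m
  =Z_1\cdots Z_k\;V_k^{m_k}Z_k^*\;\cdots\;V_1^{m_1}Z_1^*\;V_0^{m_0}
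\]
whenever \(m_0+\cdots+m_k=m-1\).  Choose \(B_{a_j}^*\) at the displayed letter
\(Z_j\), choose \(B_{a_j}\) at the displayed letter \(Z_j^*\), and choose any
balanced monomial in each \(V_j^{m_j}\).  The result is balanced.  Different
choices give different monomials, because the positions at which the first
\(k\) brackets are closed determine \(m_0,\ldots,m_k\).  Hence
\begin{equation}
\label{eq:recursion}
  \mu_m\ge\sum_{m_0+\cdots+m_k=m-1}\mu_{m_0}\cdots\mu_{m_k},\qquad m\ge1 .
\end{equation}

Suppose that \(\mu_m\le\theta^m\) for all \(m\), and choose \(z\) with
\(\gamma_k^{-2}<z<\theta^{-1}\).  Then \(G=\sum_{m\ge0}\mu_mz^m\) lies in
\([1,\infty)\), and \eqref{eq:recursion} gives \(G-1\ge zG^{k+1}\).  The
arithmetic--geometric mean inequality for the \(k+1\) numbers
\(G-1,1/k,\ldots,1/k\) now yields
\[
  G^{k+1}\ge\gamma_k^2(G-1)\ge\gamma_k^2z\,G^{k+1}>G^{k+1},
\]
a contradiction.
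\end{proof}

To pass from moments to an almost sure bound, we use the bounded differences
inequality \cite{mcdiarmid}.  Let \(F\) be a real measurable function of \(n\)
independent random elements, and suppose that changing one argument changes
\(F\) by at most \(k\).  Then
\begin{equation}
\label{eq:mcdiarmid}
  \Prob(F\le\E F-x)\le\exp\Bigl(-\frac{2x^2}{nk^2}\Bigr),\qquad x\ge0 .
\end{equation}

\begin{proof}[Proof of \eqref{eq:lower}]
Fix \(0<\theta<\gamma_k^2\), take \(m\) from Lemma~\ref{lem:growth}, and let
\(K_n\) be the number of eigenvalues of \(YY^*\) that exceed \(\theta\).  By
the Cauchy--Schwarz inequality,
\[
  \frac1n\E\Tr\bigl((YY^*)^m\bigr)
  \le\theta^m+\Bigl(\frac{\E K_n}n\Bigr)^{1/2}
  \Bigl(\frac1n\E\Tr\bigl((YY^*)^{2m}\bigr)\Bigr)^{1/2}.
\]
The two normalized traces tend to \(\mu_m>\theta^m\) and to
\(\mu_{2m}<\infty\).  Thus \(\E K_n\ge\rho n\) for some \(\rho>0\) and all
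large \(n\).

Group the entries into \(n\) independent blocks, the \(i\)-th block consisting
of the \(i\)-th rows of \(X_1,\ldots,X_N\).  Changing one block changes each
\(X_a\) by a matrix of rank at most one, and hence changes \(Y\) by a matrix of
rank at most \(k\).  Now \(K_n\) is the largest dimension of a subspace of
\(\mathbb C^n\) whose nonzero vectors satisfy \(\|Yv\|^2>\theta\|v\|^2\).
Intersecting such a subspace with the kernel of the change shows that \(K_n\)
changes by at most \(k\).  By \eqref{eq:mcdiarmid}, for large \(n\),
\[
  \Prob\bigl(\|Y\|^2\le\theta\bigr)=\Prob(K_n=0)\le\exp(-2\rho^2n/k^2).
\]
Apply the Borel--Cantelli lemma, and let \(\theta\uparrow\gamma_k^2\) along a
sequence.
\end{proof}

\section{The Proofs of Theorems~\ref{thm:main} and~\ref{thm:products} and Corollary~\ref{cor:special}}
\label{sec:assembly}

By \eqref{eq:upper}, \eqref{eq:lower}, and \eqref{eq:transfer}, we have
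\(\|Y_n\|\to\gamma_k\) almost surely when \(\sigma=1\).  Scaling gives the
limit \(\sigma^k\gamma_k\) in general.  There are only \(N^k\) choices of
\((a_1,\ldots,a_k)\), so the convergence holds for all of them on one event of
probability one.  It therefore holds for random labels as well, which proves
Theorem~\ref{thm:products}.  Theorem~\ref{thm:main} is the case \(N=1\).  The
first assertion of Corollary~\ref{cor:special} is the case \(N=k\), \(I_j=j\),
and the second is a special case of Theorem~\ref{thm:main}.\qed

\section{Concluding Remarks}
\label{sec:conclusion}

The weight \(k\) in the definition of \(\Phi\) comes from a one-variable
optimization.  With a general weight \(\lambda>0\), the same computation gives
the constant \((1+\lambda)(1+1/\lambda)^k\).  Its minimum is \(\gamma_k^2\),
attained at \(\lambda=k\).

The fourth moment, the common law of the entries, and the nesting of the
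matrices are used only in Lemma~\ref{lem:truncation}.
Theorem~\ref{thm:moment} needs only independence and \eqref{eq:bounded}.  It
also recovers the high-moment estimate \cite[Theorem~2.1]{xcz} for
\(m=O(\log n)\).  That estimate assumes that \(\eps\) times a sufficiently high
power of \(\log n\) tends to zero, and Theorem~\ref{thm:moment} shows that
\(\eps\log n\to0\) is enough.

\appendix

\section{The Proof of the Truncation Lemma}
\label{app:truncation}

\begin{proof}[Proof of Lemma~\ref{lem:truncation}]
Put \(\kappa=\E|w_{11}|^4\).  Since \(w_{11}\) is centered,
\[
  |\beta_n|=\bigl|\E\bigl[w_{11}\one_{\{|w_{11}|>n^{1/3}\}}\bigr]\bigr|
  \le\kappa/n ,
\]
and \(\sigma_n\to1\) by dominated convergence.  For large \(n\), the variables
\(\wt w_{ij}\) are therefore well defined, centered, of variance one, and
bounded by \(2n^{1/3}\).  Moreover,
\[
  \sqrt n\,(X_n-\sigma_n\wt X_n)=L_n+\beta_nJ_n,
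  \qquad
  L_n=\bigl(w_{ij}\one_{\{|w_{ij}|>n^{1/3}\}}\bigr)_{i,j\le n},
\]
where \(J_n\) is the all-ones matrix.  As \(\|\beta_nJ_n\|\le\kappa\), it
suffices to prove that \(\|L_n\|=o(\sqrt n)\) almost surely.

Each entry of \(L_n\) is nonzero with probability at most \(\kappa n^{-4/3}\).
The probability that some row or column has at least seven nonzero entries is
thus at most
\[
  2n\cdot n^7\bigl(\kappa n^{-4/3}\bigr)^7=2\kappa^7n^{-4/3},
\]
which is summable.  The norm of a matrix is at most the geometric mean of its
largest absolute row sum and its largest absolute column sum.  Hence, almost
surely, for all large \(n\),
\[
  \|L_n\|\le6\max_{i,j\le n}|w_{ij}| .
\]
Finally, for every \(\eta>0\),
\[
  \sum_{i,j\ge1}\Prob\Bigl(|w_{ij}|>\eta\sqrt{\max(i,j)}\Bigr)
  =\sum_{r\ge1}(2r-1)\Prob\bigl(\eta^{-2}|w_{11}|^2>r\bigr)
  \le\eta^{-4}\kappa .
\]
Almost surely, only finitely many of the events on the left occur, and so
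\(\limsup_n n^{-1/2}\max_{i,j\le n}|w_{ij}|\le\eta\).  Letting
\(\eta\downarrow0\) along a sequence completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{agt}
N.~Alexeev, F.~G\"otze, and A.~Tikhomirov.
Asymptotic distribution of singular values of powers of random matrices.
\emph{Lith. Math. J.}, 50:121--132, 2010.

\bibitem{anderson}
G.~W. Anderson.
Convergence of the largest singular value of a polynomial in independent
Wigner matrices.
\emph{Ann. Probab.}, 41:2103--2181, 2013.

\bibitem{abp}
A.~Auffinger, G.~Ben~Arous, and S.~P\'ech\'e.
Poisson convergence for the largest eigenvalues of heavy tailed random
matrices.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:589--610, 2009.

\bibitem{bai-yin}
Z.~D. Bai and Y.~Q. Yin.
Limiting behavior of the norm of products of random matrices and two problems
of Geman--Hwang.
\emph{Probab. Theory Related Fields}, 73:555--569, 1986.

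\bibitem{bknpw}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang.
Matrix concentration and equivalent operators on Fock spaces.
arXiv:2610.01982, 2026.

\bibitem{bvh}
T.~Brailovskaya and R.~van Handel.
Universality and sharp matrix concentration inequalities.
\emph{Geom. Funct. Anal.}, 34:1734--1838, 2024.

\bibitem{efron-stein}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem{guntuboyina-leeb}
A.~Guntuboyina and H.~Leeb.
Concentration of the spectral measure of large Wishart matrices with dependent
entries.
\emph{Electron. Commun. Probab.}, 14:334--342, 2009.

\bibitem{ht}
U.~Haagerup and S.~Thorbj{\o}rnsen.
A new application of random matrices:
\(\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))\) is not a group.
\emph{Ann. of Math.}, 162:711--775, 2005.

\bibitem{hora-obata}
A.~Hora and N.~Obata.
\emph{Quantum Probability and Spectral Analysis of Graphs}.
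Springer, 2007.

\bibitem{kemp-miyagawa}
T.~Kemp and A.~Miyagawa.
The strong Haagerup inequality for \(q\)-circular systems.
arXiv:2409.03177, 2024.

\bibitem{kemp-speicher}
T.~Kemp and R.~Speicher.
Strong Haagerup inequalities for free \(R\)-diagonal elements.
\emph{J. Funct. Anal.}, 251:141--173, 2007.

\bibitem{larsen}
F.~Larsen.
Powers of \(R\)-diagonal elements.
\emph{J. Operator Theory}, 47:197--212, 2002.

\bibitem{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188.
Cambridge University Press, 1989.

\bibitem{oravecz}
F.~Oravecz.
On the powers of Voiculescu's circular element.
\emph{Studia Math.}, 145:85--95, 2001.

\bibitem{rota}
G.-C. Rota.
On models for linear operators.
\emph{Comm. Pure Appl. Math.}, 13:469--472, 1960.

\bibitem{shlyakhtenko}
D.~Shlyakhtenko.
Failure of strong convergence of matrices with fermionic entries.
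arXiv:2606.28648, 2026.

\bibitem{vdn}
D.~V. Voiculescu, K.~J. Dykema, and A.~Nica.
\emph{Free Random Variables}.
American Mathematical Society, 1992.

\bibitem{xcz}
Y.~Xiang, K.~Chen, and Z.~Zhang.
Universality for products of random matrices with i.i.d.\ entries and the
Fuss--Catalan number.
arXiv preprint, June 2026.

\bibitem{yin-bai-krishnaiah}
Y.~Q. Yin, Z.~D. Bai, and P.~R. Krishnaiah.
On the limit of the largest eigenvalue of the large dimensional sample
covariance matrix.
\emph{Probab. Theory Related Fields}, 78:509--521, 1988.

\end{thebibliography}

\end{document}
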